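# Tight Sample and Time Bounds for Learning Decision Trees over Regular Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the cost of PAC learning decision trees of depth at most $d$ over $k$-variable regular patterns from strings of length at most $n$. Arikawa *et al.* proved this class polynomial-time learnable for fixed $d$ and $k$, with a dimension bound $O(n)$ and a time exponent of order $k2^d$. For all fixed $d\ge1$ and $k\ge2$, we show that the Vapnik–Chervonenkis dimension is $(2^d-1)(k-1)\log_2 n\pm O(\log\log n)$. We give a proper learner, which also works agnostically, with running time $n^{(k-1)d}$ up to logarithmic factors. Under the randomized Strong Exponential Time Hypothesis this exponent is optimal, even if the hypothesis may have any larger constant depth and number of variables. For statistical query learners with arbitrary hypotheses, we prove an unconditional lower bound with exponent $d\lfloor k/2\rfloor$.

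## 1 Introduction

Decision trees of depth $d$ over $k$-variable regular patterns can be learned from $O(\log n)$ examples in time about $n^{(k-1)d}$. A tree learner with a smaller exponent would beat exhaustive search for satisfiability by an exponential factor.

These trees were introduced in [Arikawa *et al.* 1992] to discover motifs in amino acid sequences. The main theorem of that paper says that the class $\mathrm{DTRP}(d,k)$ of their languages is polynomial-time learnable for fixed $d$ and $k$. Its proof bounds the dimension by $O(n)$, collects up to $mn^{2k+2}$ patterns from $m$ examples, and tries all trees over them. This gives the exponent $(2k+2)(2^d-1)$ in $n$, even if the dependence on $m$ is ignored. The standard recursion for shallow trees [Ehrenfeucht and Haussler 1989, Guijarro *et al.* 1999, Mehta and Raghavan 2002] lowers it to $(2k+2)d$. For $d=k=3$ these exponents are 56 and 24, and ours is 6.

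Sharper results have been known for special patterns. Golovnev *et al.* [2019] showed that single substring patterns $x\alpha y$ have dimension $\log_2 n$ up to lower-order terms. Suffix trees give the best Boolean combination of $j$ substring patterns in time $O(N^j)$ for a sample of total length $N$ [Bannai *et al.* 2004]. Together with the recursion, they give the exponent $d$ for trees over substring patterns. They also give a quadratic algorithm for two words at bounded distance [Arimura *et al.* 1998]. For general regular patterns, Inenaga *et al.* [2002] developed an exact search accelerated by pruning heuristics.

Our main tool is that $k$-variable regular patterns split $m$ strings in only $n^{k-1}\mathrm{poly}(m)$ ways, and that these splits can be listed in about that time. Each inner constant string of a pattern costs one factor $n$, and the constant prefix and suffix cost none. Suffix trees alone do not show this, because the length of the prefix affects where all later parts are matched. We remove this dependence by a periodicity argument.

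Section 3 gives the algorithm. Section 4 derives the learning theorem and the dimension, and Section 5 proves the lower bounds on time.

## 2 Regular Patterns, Decision Trees and Traces

Let $\Sigma$ be a finite alphabet. A *$k$-variable regular pattern* is a nonempty expression
$$\pi=w_0x_1w_1\cdots x_jw_j\qquad(j\le k),$$
where $x_1,\dots,x_j$ are distinct variables. We call the strings $w_i\in\Sigma^*$ the *pieces* of $\pi$. Replacing the variables by arbitrary, possibly empty, strings yields the language $L(\pi)$, and $\pi$ *matches* its members. Since pieces may be empty, a pattern with $1\le j\le k$ can be rewritten with exactly $k$ variables.

A *decision tree* has a pattern at each internal node and a label 0 or 1 at each leaf. A string moves to the right child if the pattern matches it, and to the left child otherwise. It is accepted if it reaches a leaf labeled 1. A *$(d,k)$-tree* has depth at most $d$ and uses $k$-variable regular patterns. The languages accepted by $(d,k)$-trees form $\mathrm{DTRP}(d,k)$.

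We write $[m]=\{1,\dots,m\}$, and $\Sigma^{\le n}$ for the strings of length at most $n$, where $n\ge2$. Given $s_1,\dots,s_m\in\Sigma^{\le n}$, the *trace* of $\pi$ is
$$\mathrm{tr}(\pi)=\{i\in[m]\mid s_i\in L(\pi)\}.$$
If $s=u\alpha v$, this occurrence of $\alpha$ *starts* at position $|u|$ and *ends* at position $|u\alpha|$.

Intervals consist of integers. To *cut* an interval after $e$ is to separate its members $\le e$ from those $>e$. We put $\min\emptyset=\infty$, and logarithms have base 2. Time is measured on a random access machine in which a letter fits in a word. Hidden constants and degrees of polynomials may depend on fixed parameters such as $d$ and $k$, but not on $\Sigma$.

## 3 Constructing Optimal Decision Trees

This section lists the traces on $s_1,\dots,s_m\in\Sigma^{\le n}$ and then assembles a best tree from the list.

**Proposition 1** Fix $k\ge1$. In time $n^{\max\{1,k-1\}}\mathrm{poly}(m,\log n)$ one can compute a list of at most
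$$(4m)^{2k+2}\,n^{k-1}$$
$k$-variable regular patterns, with their traces, in which every nonempty trace of a $k$-variable regular pattern appears. Pieces are represented by pointers into the sample.

We read a pattern from left to right. A *$t$-head* is an expression $h=w_0x_1w_1\cdots x_tw_t$, where a 0-head may be the empty string. Its *state* is the vector $e(h)$ whose entry $e_i(h)$ is the length of the shortest prefix of $s_i$ in $L(h)$, or $\infty$ if there is none. For a new variable $x$,
$$e_i(hx\alpha)=\min\{e\mid \text{an occurrence of }\alpha\text{ in }s_i\text{ ends at }e\ge e_i(h)+|\alpha|\}.\tag{1}$$

There are too many states to list. For example, on the two strings $0^{2p}$ and $0^p10^p$, the head $0^ax0^\ell$ with $a,\ell\le p<a+\ell$ has state $(a+\ell,\ p+1+\ell)$. Thus 1-heads can already have $\Omega(n^2)$ states. We therefore handle many states at once.

For $J\subseteq[m]$, let $\lambda(J)$ be the length of the longest common prefix of the $s_i$ with $i\in J$, and let $\lambda(\emptyset)=0$. Consider a triple $(J,f,\Theta)$, where $f$ maps $[m]\setminus J$ to $[0,n]\cup\{\infty\}$ and $\Theta\subseteq[0,\lambda(J)]$. For each $\theta\in\Theta$, the triple *contains* the vector that equals $\theta$ on $J$ and $f$ elsewhere. It is a *$t$-bundle* if all these vectors are states of $t$-heads.

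The set $\Theta$, which may be empty, is never written down. We store $J$, $f$ and a procedure $\mathrm{NEXT}(y)$. This procedure returns the least $\theta\in\Theta$ with $\theta\ge y$ together with a $t$-head having the corresponding state, or reports that no such $\theta$ exists.

**Lemma 1** Let $s$ and $s'$ have a common prefix of length $\lambda$, and let $a<b<c\le\lambda$. Suppose that an occurrence of $\alpha$ starts at $a$ in $s'$, and that occurrences start at $b$ and $c$ in $s$. Then an occurrence of $\alpha$ starts at $a$ in $s$.

*Proof.* By deleting the first $a$ letters of both strings we may assume $a=0$. Let $U$ be the common prefix of length $\lambda$. The claim is clear if $|\alpha|\le\lambda$, so suppose that $U$ is a proper prefix of $\alpha$.

The occurrence at $b$ shows that $U$ has period $b$. The occurrences at $b$ and $c$ show that $\alpha$, and hence $U$, has period $c-b$. A string of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$ [Fine and Wilf 1965]. As $|U|\ge c$, the string $U$ has period $g=\gcd(b,c-b)$.

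Let $z$ be the prefix of $U$ of length $g$. Since $\alpha$ has period $c-b$ and begins with $z^{(c-b)/g}$, it is a prefix of $zzz\cdots$. The string $s$ begins with $z^{b/g}\alpha$, which is a longer prefix of $zzz\cdots$. Hence $s$ begins with $\alpha$. □

**Lemma 2** From a $t$-bundle $B$ one can construct, in time $n\cdot\mathrm{poly}(m,\log n)$, a family of at most $12m^2n$ $(t+1)$-bundles with the following properties.

1. If $B$ contains $e(h)$ and $e(hx\alpha)$ has a finite entry, then some new bundle contains $e(hx\alpha)$.
2. A call of NEXT on a new bundle takes at most one call on $B$ and $\mathrm{poly}(m,\log n)$ further time.

*Proof.* Let $B=(J,f,\Theta)$ and $\lambda=\lambda(J)$.

*Classes of pieces.* The *window* of $s_i$ is the whole string if $i\in J$, and the suffix starting at $f(i)$ if $i\notin J$ and $f(i)<\infty$. Other strings have no window. Let $E_i(\alpha)$ be the set of end positions in $s_i$ of the occurrences of $\alpha$ inside the window. If all these sets are empty, then $e(hx\alpha)$ has no finite entry, so we need only consider substrings of windows.

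We group these substrings by end positions, as in [Blumer *et al.* 1987]. Build the suffix tree [McCreight 1976] of the reversed windows, each with its own terminator. Its leaves correspond to the pairs $(i,e)$ with $e$ a position in the window of $s_i$. We have $e\in E_i(\alpha)$ exactly when this leaf lies below the point reached by spelling $\alpha$ backwards.

The empty string forms one class. The strings over $\Sigma$ whose backward spelling stops on a given edge, including its lower endpoint, form another class, if there are any. There are at most $2m(n+1)\le4mn$ classes. Each consists of those suffixes of its longest member whose lengths lie in an interval, and all its members have the same sets $E_i$.

The leaves below an edge are consecutive. For each $i$, build a balanced tree over all leaves and store at each node the sorted list of the positions of $s_i$ below it. This answers predecessor and successor queries in $E_i$, for any class, in time $O(\log^2(mn))$.

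*Splitting a class.* Fix a class with longest member $\alpha^*$, length interval $[\ell_1,\ell_2]$ and sets $E_i$. Put
$$\Lambda=\lambda+\ell_2,\qquad \sigma_i(u)=\min\{e\in E_i\mid e\ge u\}.$$
Let $h$ have the state given by $\theta\in\Theta$, let $\alpha$ belong to the class, and put $u=\theta+|\alpha|\in[0,\Lambda]$. By (1),
$$e_i(hx\alpha)=\begin{cases}\sigma_i(u)&(i\in J),\\ \min E_i&(i\notin J).\end{cases}\tag{2}$$

For each $i\in J$, mark the two largest members of $E_i\cap[0,\Lambda]$, or all members if there are fewer. Cutting $[0,\Lambda]$ after every marked number gives at most $2m+1\le3m$ intervals. Fix one such interval $Z$. For $i\in J$, the number
$$c_i=\min\{2,\ |E_i\cap[u,\Lambda]|\}$$
is the same for all $u\in Z$. If $c_i=0$, then $\sigma_i(u)=\sigma_i(\Lambda+1)$. If $c_i=1$, then $\sigma_i(u)$ is the largest member of $E_i\cap[0,\Lambda]$. In both cases $\sigma_i$ is constant on $Z$.

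Let $J'=\{i\in J\mid c_i=2\}$. If $J'$ is empty, put $\varphi(u)=0$. Otherwise put $\varphi(u)=\min_{j\in J}\sigma_j(u)$. In either case $\varphi$ is nondecreasing on $Z$. We claim that
$$\sigma_i(u)=\varphi(u)\qquad(i\in J',\ u\in Z).\tag{3}$$
Suppose that $\varphi(u)=\sigma_j(u)<\sigma_i(u)$ with $j\in J$. Then $\alpha^*$ starts at $\varphi(u)-\ell_2$ in $s_j$. Since $c_i=2$, it starts in $s_i$ at two later positions, both at most $\Lambda-\ell_2=\lambda$. Lemma 1 gives $\varphi(u)\in E_i$, which contradicts $u\le\varphi(u)<\sigma_i(u)$. This proves (3).

By (3), the strings indexed by $J'$ begin with a common prefix of length $\varphi(u)-\ell_2\le\lambda$ followed by $\alpha^*$. Hence $\varphi(u)\le\lambda(J')$.

*The new bundles.* Outside $J'$, the entries of (2) are constant on $Z$. Let $f'$ record them, and put
$$\Theta'=\{\varphi(\theta+\ell)\mid\theta\in\Theta,\ \ell\in[\ell_1,\ell_2],\ \theta+\ell\in Z\}.$$
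By (2) and (3), $(J',f',\Theta')$ is a $(t+1)$-bundle containing exactly the states that arise from $B$ and this class with $u\in Z$. Taking all classes and all $Z$ gives at most $12m^2n$ bundles and proves property 1. Each pair $J',f'$ is computed in time $\mathrm{poly}(m,\log n)$.

To answer $\mathrm{NEXT}(y)$, find by binary search the least $u_0\in Z$ with $\varphi(u_0)\ge y$. Call $\mathrm{NEXT}(u_0-\ell_2)$ on $B$, obtaining $\theta$ and $h$. Then $u=\max\{u_0,\theta+\ell_1\}$ is the least member of $\Theta+[\ell_1,\ell_2]$ that is at least $u_0$. If $u\in Z$, return $\varphi(u)$ and $hx\alpha$, where $\alpha$ is the suffix of $\alpha^*$ of length $u-\theta$. If $u_0$ or $\theta$ does not exist, or if $u\notin Z$, there is no answer. This proves property 2. □

*Proof of Proposition 1.* A pattern without variables has a nonempty trace only if it equals some $s_i$. We list these patterns, of which there are at most $m$. Every other pattern may be written as $hx_kw$ with a $(k-1)$-head $h$.

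Group the prefixes of the sample strings by the set $J$ of indices of the strings that begin with them. Any two such sets are nested or disjoint, so there are at most $2m$ groups. The lengths in a group form an interval $\Theta$, and $(J,\infty,\Theta)$ is a 0-bundle. Applying Lemma 2 for $k-1$ rounds gives at most $2m(12m^2n)^{k-1}$ bundles. They contain every state of a $(k-1)$-head that has a finite entry.

Group the suffixes in the same way. Fix a final bundle $(J,f,\Theta)$ and a suffix group with index set $I$. If $h$ has the state given by $\theta$, and $w$ is the member of the group of length $b$, then
$$\mathrm{tr}(hx_kw)=\{i\in I\setminus J\mid f(i)+b\le|s_i|\}\ \cup\ \{i\in I\cap J\mid\theta+b\le|s_i|\}.\tag{4}$$
Cut the length interval of the group after each finite number $|s_i|-f(i)$, $i\notin J$. This gives at most $m+1$ intervals $[b_1,b_2]$, and the first set in (4) is constant on each.

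For each such interval and each $y\in Y=\{0,|s_1|+1,\dots,|s_m|+1\}$, compute
$$\theta=\mathrm{NEXT}(y-b_2),\qquad b=\max\{b_1,\ y-\theta\}.$$
If $\theta$ exists, list the resulting pattern and its trace (4). This pair minimizes $\theta+b$ on $\Theta\times[b_1,b_2]$ subject to $\theta+b\ge y$.

Consider any $(\theta^*,b^*)\in\Theta\times[b_1,b_2]$, and let $y$ be the largest member of $Y$ with $y\le\theta^*+b^*$. The pair listed for $y$ satisfies $y\le\theta+b\le\theta^*+b^*$. The two sums therefore exceed the same lengths $|s_i|$, and the two traces agree. Thus no nonempty trace is missed.

The length of the list is at most
$$m+2m(12m^2n)^{k-1}\cdot2m(m+1)^2\le(4m)^{2k+2}n^{k-1}.$$
Grouping prefixes and suffixes takes time $n\cdot\mathrm{poly}(m,\log n)$. For $k\ge2$, Lemma 2 is applied to $n^{k-2}\mathrm{poly}(m)$ bundles. Each final bundle takes time $\mathrm{poly}(m,\log n)$. The time bound follows. □

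**Proposition 2** Fix $d,k\ge1$. Given $m$ labeled strings in $\Sigma^{\le n}$, a $(d,k)$-tree with the fewest errors on them can be found in time $n^{\max\{1,(k-1)d\}}\mathrm{poly}(m,\log n)$.

*Proof.* Let $F$ be the list of Proposition 1. We call $\mathrm{OPT}([m],d)$, the standard recursion shown as Algorithm 1.

```
function OPT( I : subset of [m], j : int ) : tree;
 begin
   T ← a leaf with a majority label of the examples in I;
   if j > 0 then
     for each π in F do
       begin
         T' ← the tree with root π,
               left subtree  OPT(I − tr(π), j − 1) and
               right subtree OPT(I ∩ tr(π), j − 1);
         if T' has fewer errors on I than T then T ← T'
       end;
   return( T )
 end
```
Algorithm 1

A node with empty trace can be replaced by its left subtree, as in Lemma 1 of [Arikawa *et al.* 1992]. Any other pattern can be replaced by a member of $F$ with the same trace. Hence every $(d,k)$-tree agrees on the sample with a tree of depth at most $d$ over $F$.

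The errors of the two subtrees of a node add up. By induction on $j$, $\mathrm{OPT}(I,j)$ is therefore optimal on $I$ among trees of depth at most $j$ over $F$. There are $O((|F|+1)^d)$ calls, and $\mathrm{poly}(m,\log n)$ work can be charged to each. □

## 4 PAC-Learning from Logarithmically Many Examples

We can now state the main result.

**Theorem 1** Fix $d\ge1$ and $k\ge2$, and let $|\Sigma|\ge2$.

1. The VC dimension of $\mathrm{DTRP}(d,k)$ on $\Sigma^{\le n}$ is
$$(2^d-1)(k-1)\log n\pm O(\log\log n).$$
2. $\mathrm{DTRP}(d,k)$ is properly learnable from $O\big(\frac1\varepsilon(\log n\log\frac2\varepsilon+\log\frac2\delta)\big)$ examples in time
$$n^{(k-1)d}\cdot\mathrm{poly}\big(\log n,\tfrac1\varepsilon,\log\tfrac2\delta\big).$$
3. It is properly agnostically learnable from $O\big(\frac1{\varepsilon^2}(\log n+\log\frac2\delta)\big)$ examples within a time bound of the same form.

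The terms are used as follows. In the PAC model [Valiant 1984], a learner receives $n$, $\varepsilon$, $\delta$ and independent examples from an arbitrary distribution on $\Sigma^{\le n}$, labeled by a target in the class. With probability at least $1-\delta$ it must output a hypothesis of error less than $\varepsilon$. It is *proper* if it outputs a $(d,k)$-tree. An *agnostic* learner faces an arbitrary distribution on $\Sigma^{\le n}\times\{0,1\}$ and must come within $\varepsilon$ of the least error in the class. A set is *shattered* if the class realizes all its labelings, and the *VC dimension* is the largest size of a shattered set.

**Theorem 2** [Blumer *et al.* 1989, Anthony and Bartlett 1999] Let a class on a finite domain have VC dimension at most $V$, where $V\ge1$. Each of the following holds with probability at least $1-\delta$.

1. For a target in the class and a suitable number $O\big(\frac1\varepsilon(V\log\frac2\varepsilon+\log\frac2\delta)\big)$ of examples, every consistent member of the class has error less than $\varepsilon$.
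2. For any distribution on labeled points and a suitable number $O\big(\frac1{\varepsilon^2}(V+\log\frac2\delta)\big)$ of examples, every member with the fewest sample errors is within $\varepsilon$ of the least error in the class.

All our lower bounds use one encoding over two letters $0,1\in\Sigma$. For $a\ge1$, define the codeword $\langle a\rangle=10^a1$. Given $N\ge2$ names, assign them distinct binary words $b_1\cdots b_L$ with $L=\lceil\log N\rceil$. The *token* of a name is
$$\langle3\rangle\langle1+b_1\rangle\cdots\langle1+b_L\rangle,$$
and it has length $O(\log N)$. A *marker* is a codeword $\langle a\rangle$ with $a\ge4$. For tokens $\tau_1,\dots,\tau_j$, let
$$P(\tau_1,\dots,\tau_j)=x_1\tau_1x_2\cdots x_j\tau_jx_{j+1}.$$

**Lemma 3** In a concatenation of tokens and markers, every occurrence of a token or marker is one of the concatenated terms. Hence $P(\tau_1,\dots,\tau_j)$ matches the concatenation if and only if $\tau_1,\dots,\tau_j$ is a subsequence of its terms.

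*Proof.* An occurrence of $\langle a\rangle$ consists of a maximal run of zeros and its two neighbors, so it is one of the codewords from which the string was built. An occurrence of a token thus consists of $L+1$ consecutive codewords beginning with $\langle3\rangle$. This codeword is used only at the beginning of a token. □

*Proof of Theorem 1.* Put $r=k-1$ and $D=(2^d-1)r$.

First we bound the dimension from above. Fix $m$ strings and let $R=(4m)^{2k+2}n^r$. As in Proposition 2, every labeling by a $(d,k)$-tree is obtained from a tree over a fixed list of at most $R$ patterns. The number $t_j$ of such trees of depth at most $j$ satisfies $t_0=2$ and $t_j\le2+Rt_{j-1}^2$. Hence $t_d=O(R^{2^d-1})$. If the strings are shattered, then $2^m\le t_d$, so
$$m\le D\log n+O(\log 2m).$$
This gives $m=O(\log n)$, and substituting back gives $m\le D\log n+O(\log\log n)$. Parts 2 and 3 now follow by running Proposition 2 on the samples of Theorem 2.

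Next we construct a shattered set, extending the construction of Golovnev *et al.* [2019] for one substring. Take the complete binary tree of depth $d$. Label a leaf 0 if it is a left child, and 1 if it is a right child. For an integer $b\ge1$, introduce a token $\tau(v,i,z)$ for each internal node $v$, each $i\in[r]$ and each $z\in\{0,1\}^b$.

For $j\in[b]$, let $s_{v,i,j}$ be the concatenation of the following tokens, in nondecreasing order of their second index:

- all $\tau(v,i',z)$, except those with $i'=i$ and $z_j=0$;
- all $\tau(u,i',z)$ such that $v$ is in the right subtree of $u$, or $u$ is in the right subtree of $v$.

Choose any labels for these $Db$ strings, and let $z^{v,i}$ be the vector of labels of $s_{v,i,1},\dots,s_{v,i,b}$. Place at $v$ the $k$-variable pattern
$$P\big(\tau(v,1,z^{v,1}),\dots,\tau(v,r,z^{v,r})\big).$$
By Lemma 3, the ancestors of $v$ send $s_{v,i,j}$ to $v$. There it turns right exactly when its label is 1. Below $v$ it keeps turning in the same direction, so it reaches a leaf with its own label. The strings are therefore shattered.

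Their lengths are $O(b2^b)$, which is at most $n$ for some $b=\log n-\log\log n-O(1)$. This proves part 1. □

For $k\le1$, the number of traces does not depend on $n$. The same algorithm and counting then give bounded dimension and nearly linear time. For $k=0$, the list consists of the nonempty sample strings.

A dimension bound of order $\log n$ follows from any polynomial bound on the number of traces, including the one in [Arikawa *et al.* 1992]. The exact leading constant needs Proposition 1. Conversely, part 1 with $d=1$ shows that the exponent $k-1$ in the size of its list cannot be lowered.

## 5 Lower Bounds on Learning Time

This section gives two lower bounds. The first matches Theorem 1 for learners that output trees, and the second permits arbitrary hypotheses. We assume $|\Sigma|\ge2$ throughout.

**Theorem 3** Fix $d'\ge d\ge1$ and $k'\ge k\ge2$ with $K=(k-1)d\ge2$, and let $0<\eta\le1$. Suppose that a randomized algorithm learns $\mathrm{DTRP}(d,k)$ by $(d',k')$-trees, with $\delta=1/3$, in time $n^{K-\eta}\mathrm{poly}(1/\varepsilon)$. Then satisfiability of CNF formulas with $\nu$ variables and $M$ clauses can be decided with bounded error in time $2^{(1-\eta/K)\nu}\mathrm{poly}(\nu,M)$.

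The randomized form of the *Strong Exponential Time Hypothesis* (SETH) [Impagliazzo and Paturi 2001] says that no single $\gamma>0$ allows bounded-error satisfiability algorithms with time $O(2^{(1-\gamma)\nu})$ for all fixed clause widths. It therefore excludes such a learner. In the remaining case $K=1$, reading one example already takes time $n$.

We begin with a hitting set problem with a gap. The next lemma combines the variable splitting of [Pătraşcu and Williams 2010] with the gap construction of [Lin 2019], in the hashing form of [Karthik and Livni-Navon 2021]. We include its proof to fix the parameters.

**Lemma 4** Fix $H\ge K$ and put $N=K2^{\lceil\nu/K\rceil}$. From a CNF formula one can construct, in time $N\cdot\mathrm{poly}(\nu,M)$, a family $\mathcal S$ of $\mathrm{poly}(\nu,M)$ subsets of $[N]$ with the following properties.

1. If the formula is satisfiable, some $K$-element set meets every member of $\mathcal S$.
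2. Otherwise every set of at most $H$ elements is disjoint from some member of $\mathcal S$.

*Proof.* After adding dummy variables, divide the variables into $K$ groups of size $\lceil\nu/K\rceil$. Each $t\in[N]$ represents a group $i(t)$ and an assignment to that group. We say that $t$ satisfies a clause if it makes one of its literals true.

For a set $Q$ of at most $H$ bit positions, let $\phi_Q(t)\in\{0,1\}^H$ consist of the bits of $t$ at these positions, padded with zeros. On any set of at most $H$ elements, some $\phi_Q$ is injective. Indeed, adding a position that separates a colliding pair increases the number of images.

For every $Q$ and every map $g$ from $(\{0,1\}^H)^K$ to the clauses, put into $\mathcal S$ the set
$$S_{Q,g}=\{t\mid t\text{ satisfies }g(a)\text{ for some }a\text{ with }a_{i(t)}=\phi_Q(t)\}.$$
There are $O(\nu^HM^{2^{HK}})$ such sets.

Suppose that $t_1,\dots,t_K$, with $i(t_j)=j$, form a satisfying assignment. For $a=(\phi_Q(t_1),\dots,\phi_Q(t_K))$, some $t_j$ satisfies $g(a)$, and so $t_j\in S_{Q,g}$.

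Suppose that the formula is unsatisfiable and $|A|\le H$. Choose $\phi_Q$ injective on $A$. For each $a$, the elements $t\in A$ with $\phi_Q(t)=a_{i(t)}$ include at most one from each group. Hence some clause is satisfied by none of them, and we take it as $g(a)$. Then $A\cap S_{Q,g}=\emptyset$. □

*Proof of Theorem 3.* Apply Lemma 4 with $H=d'(k'+1)$. If $\emptyset\in\mathcal S$, the formula is unsatisfiable, so assume otherwise.

Take tokens $\tau_1,\dots,\tau_N$ and markers $\mu_c=\langle3+c\rangle$ for $c\in[2^{d'}]$. Let $\ell$ be the largest token length plus twice the largest marker length, and let $G_c=\mu_c^{\,\ell}$. For $S\subseteq[N]$, define
$$q_c(S)=G_cB_1G_cB_2\cdots G_cB_NG_c,$$
where the *block* $B_t$ is empty if $t\in S$ and equals $G_c\tau_t$ otherwise. For every $c$, the sample has the positive example $q_c(\emptyset)$ and the negative examples $q_c(S)$, $S\in\mathcal S$. It consists of $m=\mathrm{poly}(\nu,M)$ strings of length at most $n=O(N\log N)$.

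Suppose first that the formula is satisfiable, and let $\{t_1<\dots<t_K\}$ meet all members of $\mathcal S$. Divide $\tau_{t_1},\dots,\tau_{t_K}$ into $d$ consecutive sequences of length $k-1$, and form the pattern $P$ of each. The conjunction of these patterns is computed by a $(d,k)$-tree. By Lemma 3, this tree is consistent with the sample.

For the unsatisfiable case, call a $k'$-variable pattern *short* if all its pieces are shorter than $\ell$. We use three facts.

(a) *A pattern that is not short matches strings $q_c(S)$ for at most one value of $c$.*

The string $q_c(S)$ begins and ends with markers and has no adjacent tokens. Hence each of its substrings of length at least $\ell$ contains $\mu_c$. By Lemma 3, $\mu_c$ occurs in no $q_{c'}(S')$ with $c'\ne c$.

(b) *If a short pattern matches $q_c(S)$, then it matches $q_c(\emptyset)$.*

Restore the missing blocks one at a time. Each step changes a string $uG_cv$, with $u$ nonempty, into $uG_c\tau_tG_cv$. Fix a substitution that produces the old string. If no piece has letters on both sides of position $|u|$, insert the block into the value of a variable at that position.

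Otherwise the crossing piece is shorter than $G_c$, so it ends at $|uy|$, where $G_c=yz$ and $z$ is nonempty. It is not the last piece, so a variable follows it. Prepend $z\tau_ty$ to the value of that variable. The result is $uy(z\tau_ty)zv=uG_c\tau_tG_cv$.

(c) *If a short pattern $\pi$ matches $q_c(\emptyset)$, there is a set $A_\pi$ of at most $k'+1$ elements such that $\pi$ matches $q_c(S)$ whenever $S\cap A_\pi=\emptyset$.*

Fix a substitution that produces $q_c(\emptyset)$. Blocks are at least $\ell$ letters apart, so each piece shares letters with at most one block. Let $A_\pi$ index the blocks met by pieces. All letters of the other blocks lie in values of variables and can be deleted.

Now let the formula be unsatisfiable, and let $T$ be a $(d',k')$-tree. It has fewer than $2^{d'}$ patterns. By (a), there is a $c$ such that only short patterns of $T$ match any string $q_c(S)$.

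Follow the path of $q_c(\emptyset)$ in $T$, and let $A$ be the union of the sets $A_\pi$ over the nodes where it turns right. Since $|A|\le H$, some $S\in\mathcal S$ is disjoint from $A$. The string $q_c(S)$ makes the same right turns by (c). It makes the same left turns by (b) and the choice of $c$. Thus a positive and a negative example reach the same leaf, and $T$ is inconsistent.

Finally, run the learner on the uniform distribution over the sample with $\varepsilon=1/m$, stopping it at its time bound. Answer "satisfiable" if it returns a consistent $(d',k')$-tree. This never happens for an unsatisfiable formula, and it happens with probability at least $2/3$ for a satisfiable one. Consistency is checked by (1) and linear-time string matching. As $K-\eta\ge1$, the total time is
$$N^{K-\eta}\mathrm{poly}(\nu,M)=2^{(1-\eta/K)\nu}\mathrm{poly}(\nu,M).\qquad\square$$

Reductions from covering problems to tree learning are classical [Hancock *et al.* 1996], and Koch *et al.* [2023] used one to obtain a tight SETH bound for properly learning juntas. A single pattern can test a whole example, which a Boolean variable cannot do. Facts (a)–(c) remove this extra power.

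**Theorem 4** Fix $d\ge1$ and $k\ge2$. For all large $n$ there is a distribution on $\Sigma^{\le n}$ with the following property. If an algorithm learns $\mathrm{DTRP}(d,k)$ under this distribution, with $\varepsilon=1/4$, $\delta=1/3$ and arbitrary hypotheses, from $q$ statistical queries of tolerance $\rho$, then
$$q/\rho^2=\Omega\big((n/\log n)^{d\lfloor k/2\rfloor}\big).$$

Here we write labels as $\pm1$. A *statistical query* [Kearns 1998] is a function $\psi(w,y)\in[-1,1]$ of a string and a label. The answer may be any number within $\rho$ of its expectation on a labeled example. The following lemma uses nested brackets to make one pattern compute a parity.

**Lemma 5** Let $p=\lfloor k/2\rfloor$ and $N\ge2$. Each array $z\in\{0,1\}^{[d]\times[p]\times[N]}$ can be assigned a string $w(z)$ of length $O(N\log N)$ so that the following holds. For every choice of indices $t_{v,j}\in[N]$, there is a $(d,k)$-tree that, for all $z$, accepts $w(z)$ exactly when
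$$\bigoplus_{v\in[d],\,j\in[p]}z(v,j,t_{v,j})=1.$$

*Proof.* Take opening tokens $o(v,j,t)$ and closing tokens $c(v,j,t)$. For $\beta\in\{0,1\}$, let $O_{v,j}(\beta)$ be the concatenation of all $o(v,j,t)$ with $z(v,j,t)=\beta$. Define $C_{v,j}(\beta)$ likewise from the closing tokens. Put $W_{v,p}(\beta)=O_{v,p}(\beta)$ and, for $j<p$,
$$W_{v,j}(\beta)=O_{v,j}(0)\,W_{v,j+1}(\beta)\,C_{v,j}(0)\ \ O_{v,j}(1)\,W_{v,j+1}(\beta\oplus1)\,C_{v,j}(1).$$
Let $w(z)=W_{1,1}(1)\cdots W_{d,1}(1)$. It consists of $O(d2^pN)$ tokens.

Fix $v$, and write $o_j$, $c_j$, $z_j$ for the two tokens and the bit with index $(v,j,t_{v,j})$. We claim that
$$o_j,\dots,o_{p-1},o_p,c_{p-1},\dots,c_j$$
is a subsequence of the tokens of $W_{v,j}(\beta)$ if and only if $z_j\oplus\dots\oplus z_p=\beta$.

This is clear for $j=p$. For $j<p$, each of $o_j$ and $c_j$ occurs once in $W_{v,j}(\beta)$. Apart from tokens with second index $j$, they enclose exactly $W_{v,j+1}(\beta\oplus z_j)$. The claim follows by downward induction.

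By Lemma 3, the pattern $P(o_1,\dots,o_p,c_{p-1},\dots,c_1)$ matches $w(z)$ exactly when $z_1\oplus\dots\oplus z_p=1$. It has $2p\le k$ variables. A complete tree of depth $d$ tests these patterns for $v=1,\dots,d$ and outputs the parity of the results. □

*Proof of Theorem 4.* Choose $N=\Theta(n/\log n)$ so that the strings of Lemma 5 have length at most $n$. Use the distribution of $w(z)$ for uniform $z$. The lemma gives $N^{dp}$ targets $\chi$. They are distinct parities of $z$, and hence orthonormal as $\pm1$-valued functions. We finish with the standard argument for orthogonal targets [Blum *et al.* 1994, Szörényi 2009].

Write a query as $\psi(w,y)=\psi_0(w)+y\psi_1(w)$, where $|\psi_1|\le1$. Let the oracle answer $\mathbf E[\psi_0]$ whenever this is permitted, and the exact expectation otherwise. By Bessel's inequality, $|\mathbf E[\chi\psi_1]|>\rho$ holds for at most $1/\rho^2$ targets.

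Fix the random bits of the learner, and consider the run, limited to $q$ queries, in which every answer is $\mathbf E[\psi_0]$. This is the actual run for all but at most $q/\rho^2$ targets. Its hypothesis has error less than $1/4$ for at most four targets, again by Bessel's inequality. Averaging over targets and random bits gives
$$\frac23\le\frac{q/\rho^2+4}{N^{dp}}.\qquad\square$$

Angluin *et al.* [2013] proved cryptographic hardness of improperly learning subsequence patterns with an unbounded number of variables. Theorem 4 concerns a restricted kind of learner, but it is unconditional and gives an explicit exponent for each fixed $d$ and $k$.

## 6 Conclusion

We have determined the VC dimension of $\mathrm{DTRP}(d,k)$ up to an additive $O(\log\log n)$. We have also given a proper agnostic learner with time exponent $(k-1)d$. Under randomized SETH, this exponent is optimal among learners that output trees of any constant depth over patterns with any constant number of variables.

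The exact exponent for unrestricted hypotheses remains open. For statistical query learners, Theorem 4 gives the exponent $d\lfloor k/2\rfloor$. This equals $(k-1)d$ when $k=2$, and it is at least half of $(k-1)d$ in general.

## References

[Angluin *et al.* 2013] D. Angluin, J. Aspnes, S. Eisenstat and A. Kontorovich. On the Learnability of Shuffle Ideals. *J. Mach. Learn. Res.*, Vol. 14 (2013), pp. 1513–1531.

[Anthony and Bartlett 1999] M. Anthony and P.L. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.

[Arikawa *et al.* 1992] S. Arikawa, S. Kuhara, S. Miyano, Y. Mukouchi, A. Shinohara and T. Shinohara. A Machine Discovery from Amino Acid Sequences by Decision Trees over Regular Patterns. In *Proc. Int. Conf. on Fifth Generation Computer Systems*, 1992. Journal version: *New Generation Computing*, Vol. 11 (1993), pp. 361–375.

[Arimura *et al.* 1998] H. Arimura, A. Wataki, R. Fujino and S. Arikawa. A Fast Algorithm for Discovering Optimal String Patterns in Large Text Databases. In *Proc. ALT*, 1998. pp. 247–261.

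[Bannai *et al.* 2004] H. Bannai, H. Hyyrö, A. Shinohara, M. Takeda, K. Nakai and S. Miyano. An $O(N^2)$ Algorithm for Discovering Optimal Boolean Pattern Pairs. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, Vol. 1 (2004).

[Blum *et al.* 1994] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis. In *Proc. STOC*, 1994.

[Blumer *et al.* 1987] A. Blumer, J. Blumer, D. Haussler, R. McConnell and A. Ehrenfeucht. Complete Inverted Files for Efficient Text Retrieval and Analysis. *JACM*, Vol. 34 (1987).

[Blumer *et al.* 1989] A. Blumer, A. Ehrenfeucht, D. Haussler and M.K. Warmuth. Learnability and the Vapnik-Chervonenkis Dimension. *JACM*, Vol. 36 (1989), pp. 929–965.

[Ehrenfeucht and Haussler 1989] A. Ehrenfeucht and D. Haussler. Learning Decision Trees from Random Examples. *Inform. Comput.*, Vol. 82 (1989), pp. 231–246.

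[Fine and Wilf 1965] N.J. Fine and H.S. Wilf. Uniqueness Theorems for Periodic Functions. *Proc. Amer. Math. Soc.*, Vol. 16 (1965), pp. 109–114.

[Golovnev *et al.* 2019] A. Golovnev, M. Göös, D. Reichman and I. Shinkar. String Matching: Communication, Circuits, and Learning. In *Proc. APPROX/RANDOM*, 2019. arXiv:1709.02034.

[Guijarro *et al.* 1999] D. Guijarro, V. Lavín and V. Raghavan. Exact Learning When Irrelevant Variables Abound. *Inform. Process. Lett.*, Vol. 70 (1999).

[Hancock *et al.* 1996] T. Hancock, T. Jiang, M. Li and J. Tromp. Lower Bounds on Learning Decision Lists and Trees. *Inform. Comput.*, Vol. 126 (1996).

[Impagliazzo and Paturi 2001] R. Impagliazzo and R. Paturi. On the Complexity of $k$-SAT. *J. Comput. Syst. Sci.*, Vol. 62 (2001).

[Inenaga *et al.* 2002] S. Inenaga, H. Bannai, A. Shinohara, M. Takeda and S. Arikawa. Discovering Best Variable-Length-Don't-Care Patterns. In *Proc. Discovery Science*, 2002.

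[Karthik and Livni-Navon 2021] Karthik C. S. and I. Livni-Navon. On Hardness of Approximation of Parameterized Set Cover and Label Cover: Threshold Graphs from Error Correcting Codes. In *Proc. SOSA*, 2021. arXiv:2009.02778.

[Kearns 1998] M. Kearns. Efficient Noise-Tolerant Learning from Statistical Queries. *JACM*, Vol. 45 (1998).

[Koch *et al.* 2023] C. Koch, C. Strassle and L.-Y. Tan. Superpolynomial Lower Bounds for Decision Tree Learning and Testing. In *Proc. SODA*, 2023. arXiv:2210.06375.

[Lin 2019] B. Lin. A Simple Gap-Producing Reduction for the Parameterized Set Cover Problem. In *Proc. ICALP*, 2019.

[McCreight 1976] E.M. McCreight. A Space-Economical Suffix Tree Construction Algorithm. *JACM*, Vol. 23 (1976).

[Mehta and Raghavan 2002] D. Mehta and V. Raghavan. Decision Tree Approximations of Boolean Functions. *Theoret. Comput. Sci.*, Vol. 270 (2002).

[Pătraşcu and Williams 2010] M. Pătraşcu and R. Williams. On the Possibility of Faster SAT Algorithms. In *Proc. SODA*, 2010.

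[Szörényi 2009] B. Szörényi. Characterizing Statistical Query Learning: Simplified Notions and Proofs. In *Proc. ALT*, 2009.

[Valiant 1984] L. Valiant. A Theory of the Learnable. *Commun. ACM*, Vol. 27 (1984), pp. 1134–1142.
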